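# Saturation in Sampling-Based Reachability: Volume Growth and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random trajectories determine a reachable set at coarse Hausdorff accuracy? Consider initial sets in $\mathbb R^n$ that fill a fraction $\kappa$ of every ball of radius at most $\lambda$ centered in them. For these sets, Liu, Tabbara, Sibai and Mallada proved a sample bound that stops improving at coarse accuracy, and they asked for a matching lower bound. We show that the answer depends on $\kappa$, assuming an unrestricted state domain and initial sets of sufficiently large volume. Up to an explicit threshold $\kappa_n=2^{-n/2+o(n)}$, their bound is optimal within a factor of $24$ in every dimension $n\ge2$. If $\kappa^{1/n}$ tends to a limit above $2^{-1/2}$, their prefactor is exponentially too large. For fixed $\kappa<1/2$ and sufficiently coarse accuracy, the excess is $((1+o(1))\sqrt n/(2z_\kappa))^n$, where $z_\kappa$ is the upper normal $\kappa$-quantile. The cause is a volume comparison theorem: density below the scale $\lambda$ forces volume growth above it, nearly as fast as for the smallest admissible ball. For $\kappa$ bounded away from $1/2$, this identifies the exponential base of the optimal prefactor, except in one parameter window where the base is determined within $9\%$. In fixed dimension we determine the complexity for every $\kappa<1/2$, up to logarithmic and dimension-dependent factors.

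## I. Introduction

A reachable set can be estimated by drawing initial states at random, simulating the dynamics, and thickening the cloud of endpoints. Lew et al. [3] gave Hausdorff guarantees relative to the convex hull of the reachable set. Liu et al. [1], [2] treated the reachable set itself. The geometric hypothesis in [1] is $(\kappa,\lambda)$-standardness, a classical condition in support estimation [4], [5]. It bounds the local volume density of the initial set below by $\kappa$ at all scales up to $\lambda$.

At fine accuracy, the upper and lower bounds of [1] agree up to logarithmic and dimension-dependent factors. At coarse accuracy, the upper bound saturates at a value of order $(R/\lambda)^n/(\rho\kappa)$, up to a logarithm. Here $R$ measures the volume of the initial set and $\rho$ the sampling density. The proof uses only the fact that a large ball contains a ball of radius $\lambda$. A matching lower bound is posed as an open problem in [1, Sec. V], with the suggestion that it should come from many distant pieces of size $\lambda$.

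Such pieces need not exist. Every point of a piece requires a fraction $\kappa$ of its $\lambda$-ball to belong to the piece, those points require the same, and the requirement can spread far beyond the scale $\lambda$. The open problem therefore turns on a geometric question: how slowly can the volume of a standard set grow above its standardness scale?

*Contributions.* Let $\kappa_n$ be the normalized solid angle of a circular cone of half-angle $\pi/4$. In [1], this constant is the limit of a particular construction. In the saturated regime it marks a phase transition. The statistical statements below assume the state domain $\mathbb R^n$ and an explicit lower bound on $R/\lambda$.

- **Volume growth.** For $\kappa$ bounded away from $1/2$, no standard set has less volume near any of its points than the smallest standard ball has near a boundary point, up to a factor $e^{o(n)}$ and a small shift of the radius (Theorem 3). An explicit version holds without passing to a limit (Theorem 2).
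- **A matching lower bound.** For $\kappa\le\kappa_n$, the saturated bound of [1], including its logarithm, is optimal within an absolute constant (Corollary 1).
- **Failure above the threshold.** If $\kappa^{1/n}\to b\in(2^{-1/2},1)$, the base of the plateau is $2\sqrt{1-b^2}\,R/\lambda$, which is smaller than $R/(b\lambda)$. For fixed $\kappa$, the plateau starts at an accuracy coarser by a factor of order $\sqrt n$, and its base is smaller by the same order (Corollary 3).
- **Fixed dimension.** For $\kappa$ near $1/2$, a regime with rate $r^{-(n-1)}$ in the accuracy $r$ precedes the plateau. Spherical shells are extremal there, up to constants (Theorem 1 and Corollary 2).

Standardness at one scale is an upper bound on a nonlocal mean curvature [8]. Our volume bounds are thus nonlocal relatives of Almgren's theorem that spheres minimize area under a mean-curvature bound [9] and of Allard's monotonicity formula [10]. The proof of Theorem 1 adapts the normal-map idea of Heintze and Karcher [11]. Thin domains are known to have less volume than balls under a bound on classical mean curvature [12]. Other related questions are rigidity under constant nonlocal curvature [13] and the smallest seeds of threshold growth models [14].

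The use of hypercontractivity to show that sets spread goes back to Ahlswede and Gács [15]. The new ingredients here are a family of kernels along which it can be iterated without loss, a localization to a ball around a given point, and an isoperimetric step that recovers the constant $z_\kappa$. The passage from volume to sample size uses the Devroye–Wise estimator [6], the covering argument of [1], and a multiple-hypothesis argument of classical type [7].

*Notation.* Throughout, $n\ge2$. We write $|A|$ for Lebesgue measure, $\mathcal B_u(x)$ for the closed Euclidean ball, $\mathcal B_u:=\mathcal B_u(0)$, $\omega_n:=|\mathcal B_1|$, and $d_H$ for Hausdorff distance. The vector $Z$ is standard Gaussian in $\mathbb R^n$, and $\Phi$ is the normal distribution function. For $\kappa<1/2$, the number $z_\kappa>0$ solves $\Phi(-z_\kappa)=\kappa$. The relation $\asymp_n$ means equality up to positive factors depending only on $n$.

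## II. Preliminaries and Problem Statement

**Definition 1 (Standard set).** A nonempty compact set $S\subset\mathbb R^n$ is *$(\kappa,\lambda)$-standard* if
$$|S\cap\mathcal B_u(x)|\ge\kappa\,\omega_nu^n\qquad\text{for all }x\in S,\ 0<u\le\lambda .$$

Testing at a point of largest norm shows that $\kappa<1/2$, so we always assume $0<\kappa<1/2$. A compact union of $(\kappa,\lambda)$-standard sets is again $(\kappa,\lambda)$-standard.

We use the problem family of [1] with state domain $\mathbb R^n$.

**Definition 2 (Problem family).** Fix $R,\lambda>0$, $\mu\in\mathbb R$, $\rho\in(0,1]$, $\kappa$, and a horizon $T\ge0$. An *instance* is a triple $(S_0,F,P_0)$ with the following properties.

1. $S_0$ is $(\kappa,\lambda)$-standard, $|S_0|=\omega_nR^n$, and $|\partial S_0|=0$.
2. $F$ is continuous, its flow $\varphi_t$ is defined on $S_0$ up to time $T$, and $\langle F(x)-F(y),x-y\rangle\le\mu\|x-y\|^2$ for all $x,y$.
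3. $P_0$ has support $S_0$ and a density that is at least $\rho/|S_0|$ almost everywhere on $S_0$.

An estimator observes $Y_i=\varphi_T(X_i)$, where $X_1,\dots,X_N$ are independent with law $P_0$. It returns a measurable closed set $\widehat S_N$, and it may depend on the parameters. The target is $S_T=\varphi_T(S_0)$. For $r>0$ and $\delta\in(0,1/2)$, let $N^\ast$ be the least $N$ for which some estimator satisfies
$$\mathbb P\bigl(d_H(\widehat S_N,S_T)>r\bigr)\le\delta$$
on every instance.

Define the normalized accuracy
$$s:=\frac{2e^{-\mu T}r}{\lambda}.$$
The saturated regime is $r>2e^{\mu T}\lambda$, that is, $s>4$. In this regime, [1, Thm. 1] gives $N^\ast\le\lceil N_{\rm sat}\rceil$, where
$$N_{\rm sat}:=\frac1{\rho\kappa}\Bigl(\frac R\lambda\Bigr)^n\log\frac{(2R/\lambda)^n}{\kappa\delta}.\tag{1}$$

The threshold constant is
$$\kappa_n:=\frac{|\{x\in\mathcal B_1:x_1\ge\|x\|/\sqrt2\}|}{\omega_n}
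=\frac{\int_0^{\pi/4}\sin^{n-2}\theta\,d\theta}{\int_0^{\pi}\sin^{n-2}\theta\,d\theta}.$$
The second expression shows that $\kappa_n^{1/n}\to2^{-1/2}$.

**Definition 3 (Volume profile).** For $s>0$, let
$$v_n(\kappa,s):=\inf\Bigl\{\frac{|S\cap\mathcal B_s|}{\omega_n}:\ S\text{ is }(\kappa,1)\text{-standard},\ 0\in S\Bigr\}.$$

Clearly $v_n(\kappa,s)\ge\kappa$ for $s\ge1$. This is the estimate behind (1).

## III. Reachable Set Approximation Beyond the Standardness Scale

### A. Volume Growth of Standard Sets

We first describe the sets that turn out to be nearly extremal. Put
$$a_\kappa:=\begin{cases}(2\kappa)^{1/n},&\kappa\le\kappa_n,\\[2pt]
\tfrac12\bigl(1-e^{-z_\kappa^2/(n+1)}\bigr)^{-1/2},&\kappa>\kappa_n,\end{cases}$$
and, for $a,s>0$,
$$\psi_a(s):=\begin{cases}s\sqrt{1-s^2/(4a^2)},&s\le\sqrt2\,a,\\ a,&s\ge\sqrt2\,a.\end{cases}$$
Geometrically, $\psi_a(s)$ is the largest radius of a cross-section of the lens $\mathcal B_a(ae_1)\cap\mathcal B_s$ orthogonal to $e_1$. It is nondecreasing in each argument and jointly homogeneous of degree one. Hence
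$$\psi_{a'}(s')\ge\min\{a'/a,\ s'/s\}\,\psi_a(s).\tag{2}$$

Since $z_\kappa^2\sim2\log(1/\kappa)$ as $\kappa\to0$, we have, as $n\to\infty$,
$$a_\kappa\to\frac1{2\sqrt{1-b^2}}\ \text{ if }\kappa^{1/n}\to b\in[2^{-1/2},1),\qquad
a_\kappa\sim\frac{\sqrt n}{2z_\kappa}\to\infty\ \text{ if }\kappa^{1/n}\to1.\tag{3}$$

**Lemma 1 (Balls and shells).** Every ball of radius at least $a_\kappa$ is $(\kappa,1)$-standard. So is the shell
$$\Sigma:=\{x:\ a_\kappa-2\le\|x-a_\kappa e_1\|\le a_\kappa\},$$
which is a ball when $a_\kappa\le2$. With $w_n(\kappa,s):=|\Sigma\cap\mathcal B_s|/\omega_n$,
$$v_n(\kappa,s)\le w_n(\kappa,s)\le\min\bigl\{\psi_{a_\kappa}(s)^n,\ 2n\min\{s,a_\kappa\}^{n-1}\bigr\}.$$

*Proof.* See Appendix A. ∎

The next three results bound the profile from below.

**Theorem 1 (Fixed dimension).** For all $\kappa\in(0,1/2)$ and $s\ge1$,
$$v_n(\kappa,s)\asymp_n w_n(\kappa,s)\asymp_n\kappa\,\min\Bigl\{s,\frac1{1-2\kappa}\Bigr\}^{n-1}.$$

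*Proof.* See Appendix B. ∎

**Theorem 2 (Explicit volume growth).** Suppose that $\underline b:=(\kappa/(5\sqrt n))^{1/n}>2^{-1/2}$, and put $\underline a:=\frac12(1-\underline b^2)^{-1/2}$. Then, for every $s\ge2$,
$$v_n(\kappa,s)\ge\psi_{\underline a}\Bigl(\sqrt{s^2-5/2}\Bigr)^n .$$

*Proof.* See Appendix C. ∎

For fixed $\kappa$, the radius $\underline a$ has order only $\sqrt{n/\log n}$. Gaussian isoperimetry removes the logarithm and supplies the correct constant.

**Theorem 3 (Comparison with the ball).** Fix $\kappa_0<1/2$. Let $n\to\infty$, with $\kappa\le\kappa_0$ and $s\ge2$ depending arbitrarily on $n$. Then
$$(1-o(1))\,\psi_{a_\kappa}\Bigl(\sqrt{s^2-5/2}\Bigr)\ \le\ v_n(\kappa,s)^{1/n}\ \le\ \psi_{a_\kappa}(s).$$
If also $\kappa^{1/n}\to1$, then $v_n(\kappa,s)^{1/n}=(1-o(1))\,\psi_{a_\kappa}(s)$.

*Proof.* See Appendix D. ∎

In particular, for $\kappa\le\kappa_0$, the infimum of the volumes of $(\kappa,\lambda)$-standard sets is $\omega_n((1-o(1))a_\kappa\lambda)^n$. No connectedness, convexity or boundary regularity is assumed.

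### B. Sample Complexity Bounds

The profile controls the sample complexity up to the logarithms
$$L_+:=\log\frac{(2nR/\lambda)^n}{\kappa\delta},\qquad
L_-:=\log\frac{(R/(16a_\kappa\lambda))^n}{\delta}.$$
For fixed $n$ and $\kappa$, their ratio tends to one as $R/\lambda\to\infty$.

**Theorem 4 (Sampling upper bound).** Let $s>4$. On every instance, the estimator $\widehat S_N=\bigcup_i\mathcal B_r(Y_i)$ has Hausdorff error at most $r$ with probability at least $1-\delta$, provided that
$$N\ge\frac{(R/\lambda)^n}{\rho\,v_n(\kappa,s-1/n)}\,L_+ .$$

*Proof.* See Appendix E. ∎

**Theorem 5 (Minimax lower bound).** Let $s>4$ and $R\ge16a_\kappa\lambda$. Then
$$N^\ast>\frac{(R/\lambda)^n}{2\rho\,w_n(\kappa,s)}\,L_- .$$
The bound also holds for randomized estimators that know $F$.

*Proof.* See Appendix F. ∎

A size condition of this kind is needed in high dimension. By Theorem 3, for $\kappa\le\kappa_0$ the family is empty unless $R\ge(1-o(1))a_\kappa\lambda$.

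**Corollary 1 (Matching bound up to the threshold).** If $\kappa\le\kappa_n$, $s>4$ and $R\ge32\lambda$, then
$$N_{\rm sat}/24\ \le\ N^\ast\ \le\ \lceil N_{\rm sat}\rceil .$$

**Corollary 2 (Fixed dimension).** Let $s>4$ and $R\ge16a_\kappa\lambda$. There are constants $c_n,C_n>0$, depending only on $n$, such that $c_n\Pi L_-\le N^\ast\le C_n\Pi L_+$, where
$$\Pi:=\frac1{\rho\kappa}\Bigl(\frac R\lambda\Bigr)^n\max\Bigl\{\frac{e^{\mu T}\lambda}{2r},\ 1-2\kappa\Bigr\}^{n-1}.$$

**Corollary 3 (High dimension).** Fix $\kappa_0<1/2$ and let $n\to\infty$. Let the other parameters vary subject to $\kappa\le\kappa_0$, $s>4$, $R\ge16a_\kappa\lambda$ and $L_+=e^{o(n)}$. Then
$$\frac{(1-o(1))\,R}{\lambda\,\psi_{a_\kappa}(s)}\ \le\ (\rho N^\ast)^{1/n}\ \le\ \frac{(1+o(1))\,R}{\lambda\,\psi_{a_\kappa}\bigl(\sqrt{s^2-5/2}\bigr)}.\tag{4}$$
Moreover:

1. The two sides of (4) differ by a factor of at most $1.09+o(1)$.
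2. The left side is asymptotically exact if $s^2\ge2a_\kappa^2+5/2$, if $\limsup\kappa^{1/n}\le0.98$, or if $\kappa^{1/n}\to1$.
3. If $\liminf\kappa^{1/n}>2^{-1/2}$, then $\liminf(N_{\rm sat}/N^\ast)^{1/n}>1$.

*Proofs.* See Appendix G. ∎

Table I summarizes the resulting rates.

**Table I. Sample complexity for $s>4$, under the hypotheses of the corollaries.**

| Range | Prefactor of $\rho N^\ast$ | Precision |
|---|---|---|
| $\kappa\le\kappa_n$ | $\kappa^{-1}(R/\lambda)^n$ | absolute constant, with the logarithm in (1) |
| $n$ fixed, any $\kappa<\frac12$ | $\kappa^{-1}(R/\lambda)^n\max\{1/s,1-2\kappa\}^{n-1}$ | logarithms and constants depending on $n$ |
| $\kappa^{1/n}\to b\in(2^{-1/2},1)$, $s^2\ge2a_\kappa^2+\frac52$ | $(2\sqrt{1-b^2}\,R/\lambda)^n$ | $e^{o(n)}$ |
| $\kappa$ fixed, $s\le\sqrt{n/2}/z_\kappa$ | $(e^{\mu T}R/(2r))^n(1-z_\kappa^2s^2/n)^{-n/2}$ | $e^{o(n)}$ |
| $\kappa$ fixed, $s\ge\sqrt{n/2}/z_\kappa$ | $(2z_\kappa R/(\lambda\sqrt n))^n$ | $e^{o(n)}$ |

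**Remark 1 (Two examples).** The nine-square experiment that exhibits a plateau in [1] has $n=2$ and $\kappa=1/4=\kappa_2$, exactly the threshold density. The same $\kappa$ in dimension $100$ behaves very differently. There $\underline a>1.57$, and Theorems 2 and 4 replace the factor $1/\kappa=4$ in (1) by a number below $10^{-19}$ throughout the saturated regime. The logarithm increases only by the additive term $n\log n$.

## IV. Conclusions and Open Problems

The lower bound sought in [1] holds for $\kappa\le\kappa_n$, with a constant independent of the dimension. It fails exponentially when $\liminf\kappa^{1/n}>2^{-1/2}$. It also fails in each fixed dimension as $\kappa\uparrow1/2$ and $s\to\infty$. In both cases, standardness at small scales forces volume at large scales.

Three questions remain. When $\kappa^{1/n}\to b\in(0.98,1)$ and $16<s^2<2a_\kappa^2+5/2$, we determine the exponential base only within $9\%$. We have no sharp result in the joint limit $n\to\infty$, $\kappa\uparrow1/2$. Finally, the hard instances use widely separated components, so a small state domain could lower the complexity further.

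## Appendix: Proofs for Section III

### A. Balls and Shells

*Proof of Lemma 1.* Write $a=a_\kappa$ and $D=\mathcal B_a(ae_1)=\{x:\|x\|^2\le2ax_1\}$. For $x\in D$, convexity makes $u^{-n}|D\cap\mathcal B_u(x)|$ nonincreasing in $u$. The volume $|D\cap\mathcal B_1(x)|$ is nonincreasing in the distance between the two centers. So $D$ is $(\kappa,1)$-standard as soon as $|D\cap\mathcal B_1|\ge\kappa\omega_n$. We check this in three cases.

Suppose $\kappa\le\kappa_n$ and $a\le2^{-1/2}$. The half $\{x_1\le a\}$ of $D$ lies in $\mathcal B_1$ and has volume $\kappa\omega_n$.

Suppose $\kappa\le\kappa_n$ and $a>2^{-1/2}$. The sector defining $\kappa_n$ lies in $D$, because its points satisfy $\|x\|^2\le\|x\|\le\sqrt2x_1\le2ax_1$.

Suppose $\kappa>\kappa_n$. Then $D$ contains the cap $\{x\in\mathcal B_1:x_1\ge1/(2a)\}$. Let $U$ be uniform on $\mathcal B_1$, so that $U_1$ has density proportional to $(1-u^2)^{(n-1)/2}$. Given $U_1>0$, the variable $G=\sqrt{-(n+1)\log(1-U_1^2)}$ has density proportional to
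$$e^{-g^2/2}\cdot\frac{g}{\sqrt{1-e^{-g^2/(n+1)}}},\qquad g>0.$$
The second factor is increasing, so $G$ stochastically dominates a half-normal variable. Therefore
$$\mathbb P\bigl(U_1\ge1/(2a)\bigr)=\tfrac12\,\mathbb P(G\ge z_\kappa\mid U_1>0)\ge\kappa .$$

Thus $D$ is standard. Larger balls are unions of translates of $D$, so they are standard too.

For the shell, we may assume $a>2$. Let $x\in\Sigma$ and $u\le1$. If $\|x-ae_1\|\ge a-1$, then $\Sigma\cap\mathcal B_u(x)=D\cap\mathcal B_u(x)$. Otherwise, the half of $\mathcal B_u(x)$ facing away from $ae_1$ lies in $\Sigma$. Hence $\Sigma$ is standard. Since $0\in\Sigma$, we obtain $v_n\le w_n$.

If $s<\sqrt2a$, put $\theta=s^2/(2a^2)<1$. For $x\in D\cap\mathcal B_s$,
$$\|x-\theta ae_1\|^2=(1-\theta)\|x\|^2+\theta(\|x\|^2-2ax_1)+\theta^2a^2\le(1-\theta)s^2+\theta^2a^2=\psi_a(s)^2.$$
This gives $w_n\le\psi_a(s)^n$. For $s\ge\sqrt2a$, the same bound follows from $\Sigma\subseteq D$.

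Finally, $\partial\mathcal B_u(ae_1)\cap\mathcal B_s$ has area at most $n\omega_n\min\{s,a\}^{n-1}$ for $u\le a$, by monotonicity of surface area for convex bodies. Integration over $\max\{a-2,0\}\le u\le a$ gives the other bound. ∎

### B. Volume Growth in Fixed Dimension

*Proof of Theorem 1.* Put $\varepsilon=1-2\kappa$. In this proof, $c$ and $C$ denote positive constants depending only on $n$.

*Upper bound.* If $\kappa\le\kappa_n$, then $w_n\le a_\kappa^n=2\kappa$. Otherwise $\kappa\asymp_n1$. The inequalities $z_\kappa\ge\varepsilon$ and $1-e^{-u}\ge u/(1+u)$ then give $a_\kappa\le C/\varepsilon$, and Lemma 1 applies.

*Lower bound.* Since $v_n\ge\kappa$, we may assume $s\ge3$. Let $S\ni0$ be $(\kappa,1)$-standard, and put
$$L=\min\{(s-1)/2,\ 1/\varepsilon\}\ge1.$$
Choose a maximal set $x_1,\dots,x_J\in S\cap\mathcal B_{2L}$ with mutual distances greater than $1/4$. The balls $\mathcal B_{1/8}(x_j)$ are disjoint and lie in $\mathcal B_s$, so
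$$|S\cap\mathcal B_s|\ge J\kappa\omega_n8^{-n}.$$
It remains to show that $J\ge cL^{n-1}$.

Let $Q_j$ be the compact set of points $q\in\mathcal B_L$ that have a nearest point of $S$ in $\mathcal B_{1/4}(x_j)$. Since $0\in S$, every nearest point of a point of $\mathcal B_L$ lies in $\mathcal B_{2L}$. The sets $Q_j$ therefore cover $\mathcal B_L$, and it suffices to prove $|Q_j|\le CL$.

Let $q\in Q_j\setminus S$. Write $q=x+d\nu$, where $x\in\mathcal B_{1/4}(x_j)$ is a nearest point, $\|\nu\|=1$ and $0<d\le L$. Let $H=\{y:\langle y-x,\nu\rangle\le0\}$. Every $y\in S\cap\mathcal B_1(x)$ satisfies $\|y-q\|\ge d$, and hence $\langle y-x,\nu\rangle\le1/(2d)$. Consequently $|(S\setminus H)\cap\mathcal B_1(x)|\le\omega_{n-1}/(2d)$. Together with standardness, this gives
$$|(S\,\triangle\,H)\cap\mathcal B_1(x)|\le\frac{\varepsilon\omega_n}2+\frac{\omega_{n-1}}d\le\frac Cd,\tag{5}$$
where we used $d\le1/\varepsilon$.

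Choose $q_0\in Q_j$ at maximal distance from $S$, with corresponding $x_0,d_0,\nu_0,H_0$. Then $d_0\ge d$ and $\|x-x_0\|\le1/2$. Applying (5) at both points gives
$$|(H\,\triangle\,H_0)\cap\mathcal B_{1/2}(x)|\le C/d.$$
By rotational symmetry, the integrals of $y-x$ over $H\cap\mathcal B_{1/2}(x)$ and over $H_0\cap\mathcal B_{1/2}(x)$ are $-\alpha\nu$ and $-\alpha_0\nu_0$. Here $\alpha>0$ depends only on $n$, and $\alpha_0\ge0$. Thus $\|\alpha\nu-\alpha_0\nu_0\|\le C/d$. This implies $|\alpha-\alpha_0|\le C/d$, and then $\|\nu-\nu_0\|\le C/d$.

It follows that $q$ is within distance $C$ of the point $x_0+d\nu_0$ of the segment $[x_0,q_0]$, whose length is at most $L$. The remaining points of $Q_j$ belong to $S$ and lie in $\mathcal B_{1/4}(x_j)$. Hence $|Q_j|\le CL$. ∎

### C. Propagation Across Scales

We use Nelson's hypercontractive inequality [16] in its two-function form [17, Ch. 11]. Let $(X,X')$ be a centered Gaussian vector in $\mathbb R^n\times\mathbb R^n$ whose coordinate pairs are i.i.d. and nondegenerate, with correlation $c\ge0$. If $q,q'\ge1$ and $(q-1)(q'-1)\ge c^2$, then all measurable $f,g\ge0$ satisfy
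$$\mathbb E\,f(X)g(X')\le\bigl(\mathbb E f(X)^q\bigr)^{1/q}\bigl(\mathbb E\,g(X')^{q'}\bigr)^{1/q'}.\tag{6}$$

Fix $a>0$. For $\zeta\in(0,1)$ and $u>0$, define
$$K_\zeta(x):=\Bigl(\frac{n}{2\pi a^2(1-\zeta^2)}\Bigr)^{n/2}
\exp\Bigl(-\frac n2\Bigl[\frac{\zeta\|x\|^2}{a^2(1-\zeta^2)}+\frac{1-\zeta}{1+\zeta}\Bigr]\Bigr),$$
$$V(u):=\Bigl(\frac{2\pi e}n\Bigr)^{n/2}\psi_a(u)^n.$$
Stirling's formula gives
$$\omega_n\psi_a(u)^n\le V(u)\le2\sqrt n\,\omega_n\psi_a(u)^n.\tag{7}$$

The kernels widen as $\zeta$ decreases. The next two lemmas show that their envelope is $1/V$ and that lower bounds for their integrals can be composed.

**Lemma 2 (Envelope).** For $x\ne0$, we have $K_\zeta(x)\le1/V(\|x\|)$, with equality when $\|x\|^2=2a^2(1-\zeta)$.

*Proof.* The kernel is radially decreasing, and $V$ is constant beyond $\sqrt2a$. So we may assume $\|x\|^2=2a^2(1-\eta)$ with $\eta\in[0,1)$. Then $\psi_a(\|x\|)^2=a^2(1-\eta^2)$. Using $\log y\le y-1$, we obtain
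$$\frac2n\log\bigl(K_\zeta(x)V(\|x\|)\bigr)=\log\frac{1-\eta^2}{1-\zeta^2}+\frac{2\zeta(\eta-\zeta)}{1-\zeta^2}\le-\frac{(\eta-\zeta)^2}{1-\zeta^2}.$$
The middle expression vanishes at $\eta=\zeta$. ∎

**Lemma 3 (Composition).** Let $A,A'$ be compact and $\zeta,\xi\in(0,1)$. Suppose that
$$\int_AK_\zeta\ge1\qquad\text{and}\qquad\int_{A'}K_\xi(x'-x)\,dx'\ge2\quad\text{for all }x\in A.$$
Then $\int_{A'}K_{\zeta\xi}\ge2$.

*Proof.* Rescale so that $a^2=n$. Let $\phi_\zeta$ be the density of $\mathcal N(0,(1-\zeta^2)I)$, and put
$$E_\zeta(x)=\tfrac12\bigl(\|x\|^2-n(1-\zeta)\bigr).$$
The identity $\|x'-\xi x\|^2-\xi\|x'-x\|^2=(1-\xi)(\|x'\|^2-\xi\|x\|^2)$ and the definition of the kernels give
$$K_\zeta(x)=\phi_\zeta(x)\exp\frac{E_\zeta(x)}{1+\zeta},\qquad
K_\xi(x'-x)=\phi_\xi(x'-\xi x)\exp\frac{E_{\zeta\xi}(x')-\xi E_\zeta(x)}{1+\xi}.\tag{8}$$

Let $(X,X')$ have density $\phi_\zeta(x)\phi_\xi(x'-\xi x)$. Then $X'$ has density $\phi_{\zeta\xi}$, and the squared correlation is
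$$c^2=\frac{\xi^2(1-\zeta^2)}{1-\zeta^2\xi^2}.$$
Choose
$$q=\frac{1+\xi}{1-\zeta\xi},\qquad q'=\frac{1+\xi}{1+\zeta\xi}.$$
Both exceed one, and $(q-1)(q'-1)=c^2$. Define
$$f=\mathbf 1_A\exp\frac{E_\zeta}{q(1+\zeta)},\qquad g=\mathbf 1_{A'}\exp\frac{E_{\zeta\xi}}{1+\xi}.$$

Write $I=\int_AK_\zeta$ and $I'=\int_{A'}K_{\zeta\xi}$. By (8), $\mathbb Ef(X)^q=I$ and $\mathbb Eg(X')^{q'}=I'$. Since
$$\frac1{1+\zeta}-\frac\xi{1+\xi}=\frac1{q(1+\zeta)},$$
the hypothesis, (8) and (6) give
$$2I\le\int_A\int_{A'}K_\zeta(x)K_\xi(x'-x)\,dx'\,dx=\mathbb E\,f(X)g(X')\le I^{1/q}(I')^{1/q'}.$$
As $1\le I<\infty$, it follows that $I'\ge2^{q'}\ge2$. ∎

**Proposition 1 (Localized growth).** Let $S\ni0$ be compact, $0<u\le u'$ and $\xi\in(0,1)$. Suppose that
$$\int_{S\cap\mathcal B_{u'}}K_\xi(x'-x)\,dx'\ge2\qquad\text{for all }x\in S\cap\mathcal B_u.\tag{9}$$
Then $|S\cap\mathcal B_{u'}|\ge V(u)\ge\omega_n\psi_a(u)^n$.

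*Proof.* Put $A=S\cap\mathcal B_u$ and $A'=S\cap\mathcal B_{u'}$, and suppose that $|A'|<V(u)$. Lemma 2 then gives
$$\int_{A'\setminus A}K_\zeta\le1\qquad\text{for every }\zeta\in(0,1).$$

We claim that $\int_{A'}K_{\xi^j}\ge2$ for all $j\ge1$. For $j=1$, this is (9) at $x=0$. If it holds for $j$, then $\int_AK_{\xi^j}\ge1$, and Lemma 3 gives it for $j+1$.

As $j\to\infty$, the kernel $K_{\xi^j}$ converges to $1/V(\sqrt2a)$ uniformly on $A'$. Hence $|A'|\ge2V(\sqrt2a)\ge V(u)$, a contradiction. ∎

*Proof of Theorem 2.* Take $a=\underline a$. Then $\sqrt2a>1$ and $\psi_a(1)=\underline b$. Set
$$\xi=1-\frac1{2a^2},\qquad u=\min\Bigl\{\sqrt{s^2-5/2},\ \sqrt2a\Bigr\},\qquad u'=\sqrt{u^2+u/a+1}.$$
Since $u/a+1\le\sqrt2+1<5/2$, we have $u'\le s$.

Let $S\ni0$ be $(\kappa,1)$-standard and let $x\in S\cap\mathcal B_u$. If $\|h\|\le1$ and $\|x+h\|>u'$, then $2\langle x,h\rangle>u/a$. In that case $x\ne0$ and $\langle h,x/\|x\|\rangle>1/(2a)$. This cap of the unit ball lies in a ball of radius $\sqrt{1-1/(4a^2)}=\underline b$. By (7),
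$$|S\cap\mathcal B_{u'}\cap\mathcal B_1(x)|\ge(\kappa-\underline b^n)\,\omega_n\ge4\sqrt n\,\underline b^n\omega_n\ge2V(1).$$
The equality case of Lemma 2 shows that $K_\xi\ge1/V(1)$ on $\mathcal B_1$. Thus (9) holds, and Proposition 1 finishes the proof. ∎

### D. The Sharp Constant in High Dimension

We need two Gaussian inequalities. If $E$ is closed and $\mathbb P(Z\in E)\ge\Phi(u)$, then for all $y\in\mathbb R^n$ and $h\ge0$,
$$\mathbb P(y+Z\in E)\ge\Phi(u-\|y\|),\qquad\mathbb P\bigl(d(Z,E)\le h\bigr)\ge\Phi(u+h).\tag{10}$$
The first is the shift inequality [20], a consequence of the Neyman–Pearson lemma. The second is Gaussian isoperimetry [18], [19].

**Lemma 4 (Gaussian density at larger scales).** Let $S$ be closed and $\sigma,z>0$. Suppose that $\mathbb P(x+\sigma Z\in S)\ge\Phi(-z)$ for all $x\in S$. Then, for all $x\in S$ and all integers $m\ge1$,
$$\mathbb P(x+\sigma\sqrt m\,Z\in S)\ge\frac1m\,\Phi(-z\sqrt m).$$

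*Proof.* Rescale so that $\sigma=1$. Let $y$ be at distance $d$ from $S$. Apply the first inequality in (10) to the shift from a nearest point of $S$ to $y$, and then apply the second. This gives
$$\mathbb P\bigl(d(y+Z,S)\le h\bigr)\ge\Phi(h-z-d),\qquad h\ge0.$$
Thus $d(y+Z,S)$ is stochastically dominated by $\max\{d+\Delta,0\}$, where $\Delta\sim\mathcal N(z,1)$.

Run a standard Gaussian random walk from $x\in S$. The dominating variable is monotone in $d$. By induction, the distance of the walk from $S$ after $m$ steps is therefore dominated by $D_m$ in Lindley's recursion [21]:
$$D_0=0,\qquad D_j=\max\{D_{j-1}+\Delta_j,0\},$$
where the $\Delta_j$ are independent copies of $\Delta$.

We have $D_m=0$ exactly when all partial sums of $\Delta_m,\dots,\Delta_1$ are nonpositive. If the total sum is nonpositive, some cyclic shift of this sequence has that property: start just after a maximal partial sum, counting the empty sum [22]. By exchangeability,
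$$\mathbb P(D_m=0)\ge\frac1m\,\mathbb P(\Delta_1+\dots+\Delta_m\le0)=\frac1m\,\Phi(-z\sqrt m).\qquad∎$$

*Proof of Theorem 3.* The upper bound is Lemma 1. For the lower bounds, it suffices to treat subsequences along which $\kappa^{1/n}\to b\in[0,1]$ and $s$ is either bounded or tends to infinity.

*Case $b\le2^{-1/2}$.* The definition of $a_\kappa$ and (3) give $a_\kappa\sim\kappa^{1/n}$. The claim follows from $v_n\ge\kappa$ and $\psi_a\le a$.

*Case $2^{-1/2}<b<1$.* By (3), $\underline a/a_\kappa\to1$. The claim follows from Theorem 2 and (2).

*Case $b=1$.* Here $z_{\kappa_0}\le z_\kappa=o(\sqrt n)$. Fix $\varepsilon\in(0,1)$, and put
$$\sigma=\frac{1-\varepsilon}{\sqrt n},\qquad z=(1+\varepsilon)z_\kappa.$$
Let $S\ni0$ be $(\kappa,1)$-standard. All thresholds on $n$ below are independent of $S$.

The vector $Z$ has the law of $\chi U$, where $U$ is uniform on $\mathcal B_1$ and $\chi$ is an independent chi variable with $n+2$ degrees of freedom. We have $\mathbb P(\sigma\chi\le1)\to1$. We also have $\Phi(-z)\le\kappa e^{-\varepsilon z_{\kappa_0}^2}$, because $\Phi(-y-h)\le e^{-yh}\Phi(-y)$ for $y,h\ge0$. So, for large $n$ and all $x\in S$,
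$$\mathbb P(x+\sigma Z\in S)\ge\kappa\,\mathbb P(\sigma\chi\le1)\ge\Phi(-z).$$

Since $\Phi(-y)\ge(2\pi)^{-1/2}e^{-(y+1)^2/2}$ for $y\ge0$, there is an integer $m$, depending only on $\varepsilon$ and $\kappa_0$, such that
$$\frac1m\,\Phi(-z\sqrt m)\ge3e^{-n\ell/4},\qquad\text{where }\ \ell:=\frac{2(1+\varepsilon)^2z^2m}{n}\to0.$$
Put $\xi=e^{-\ell}$, and define $a$ by $2a^2\sinh\ell=nm\sigma^2$. By (3),
$$\frac a{a_\kappa}\to\frac{1-\varepsilon}{(1+\varepsilon)^2}.\tag{11}$$
With this choice of $a$, the kernel $K_\xi$ is the density of $\sigma\sqrt m\,Z$ multiplied by
$$\exp\Bigl(\frac n2\Bigl(\ell-\tanh\frac\ell2\Bigr)\Bigr)\ge e^{n\ell/4}.$$

Gaussian concentration gives $\mathbb P(\|Z\|>2\sqrt n)\le e^{-n/2}$. Let $u>0$, $u'=u+2\sqrt m$ and $x\in S\cap\mathcal B_u$. By Lemma 4, for large $n$,
$$\int_{S\cap\mathcal B_{u'}}K_\xi(x'-x)\,dx'\ge e^{n\ell/4}\bigl(3e^{-n\ell/4}-e^{-n/2}\bigr)\ge2.$$
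Proposition 1 now yields
$$v_n(\kappa,u+2\sqrt m)^{1/n}\ge\psi_a(u)\qquad\text{for all }u>0.\tag{12}$$

If $s\to\infty$, then (2), (11) and (12) give
$$\liminf\frac{v_n(\kappa,s)^{1/n}}{\psi_{a_\kappa}(s)}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}.$$

If $s$ is bounded, put $\theta=\varepsilon/(2\sqrt m)<1$. Dilation by $1/\theta$ preserves $(\kappa,1)$-standardness. Since $a\to\infty$, (12) gives
$$v_n(\kappa,s)^{1/n}\ge\theta\,v_n(\kappa,s/\theta)^{1/n}\ge\psi_{\theta a}(s-\varepsilon)=(1-o(1))(s-\varepsilon),$$
while $\psi_{a_\kappa}(s)\le s$.

In both cases, letting $\varepsilon\downarrow0$ proves $v_n(\kappa,s)^{1/n}\ge(1-o(1))\psi_{a_\kappa}(s)$. ∎

### E. Upper Bound

*Proof of Theorem 4.* Choose a maximal subset of $S_0$ with mutual distances greater than $\lambda/n$. Standardness at radius $\lambda/(2n)$ bounds its size by $(2nR/\lambda)^n/\kappa$.

A ball of radius $(s-1/n)\lambda$ around any of these points has $P_0$-mass at least
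$$p:=\rho\,v_n(\kappa,s-1/n)\,(\lambda/R)^n.$$
The probability that one of these balls contains no sample is at most $\kappa^{-1}(2nR/\lambda)^ne^{-Np}\le\delta$.

Outside that event, every point of $S_0$ is within $s\lambda$ of some $X_i$. By Gronwall's inequality, $\varphi_T$ is $e^{\mu T}$-Lipschitz on $S_0$. Every point of $S_T$ is therefore within $2r$ of some $Y_i$, and hence within $r$ of $\widehat S_N$. Conversely, every point of $\widehat S_N$ is within $r$ of an endpoint, which belongs to $S_T$. ∎

### F. Lower Bound

*Proof of Theorem 5.* Measure lengths in units of $\lambda$, so that $\lambda=1$. Write $a=a_\kappa$ and $w=w_n(\kappa,s)$. All instances use $F(x)=\mu x$.

*One cell.* By continuity, we can choose $s'>s$ so that
$$W:=\{x\in\Sigma:\|x\|<s'\}$$
has volume at most $\frac32\omega_nw$. Put $\Omega=\{x:s'\le\|x\|\le s'+2a\}$ if $s'\le2a$, and $\Omega=\varnothing$ otherwise. In the first case, $\Omega$ is a union of balls of radius $a$ and is therefore standard. In both cases, $\Omega\cap W=\varnothing$. Since $\Sigma\subseteq\mathcal B_{2a}$,
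$$\Omega\cup W=\Omega\cup\Sigma\subseteq\mathcal B_{4a}.$$

*The instances.* Let $M=\lfloor\frac12(R/(4a))^n\rfloor$. Since $(R/(4a))^n\ge16$,
$$M-1\ge\tfrac14\bigl(R/(4a)\bigr)^n\ge4\bigl(R/(16a)\bigr)^n.\tag{13}$$
Choose centers $c_1,\dots,c_M$ with mutual distances greater than $s'+8a$. Choose a closed ball $D$, disjoint from every $\mathcal B_{s'+4a}(c_i)$, such that
$$|D|+M|\Omega|+(M-1)|W|=\omega_nR^n.$$
Then $|D|\ge\omega_nR^n/2\ge\omega_na^n$, so $D$ is standard. Define
$$C=D\cup\bigcup_{i=1}^M(c_i+\Omega),\qquad W_i=c_i+W,\qquad S^{(j)}=C\cup\bigcup_{i\ne j}W_i.$$
Each $S^{(j)}$ is a finite union of standard balls and shells. It is thus $(\kappa,1)$-standard, with null boundary and volume $\omega_nR^n$.

Let $P^{(j)}$ have density $\rho/(\omega_nR^n)$ on each $W_i$ with $i\ne j$, and spread the remaining mass uniformly on $C$. The density on $C$ is at least $1/(\omega_nR^n)$ and does not depend on $j$. By standardness, the support of $P^{(j)}$ is $S^{(j)}$. Hence each triple $(S^{(j)},F,P^{(j)})$ is an instance.

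For $i\ne j$, we have $c_j\in S^{(i)}$ and $d(c_j,S^{(j)})\ge s'$. The reachable sets therefore have mutual Hausdorff distances at least $e^{\mu T}s'>2r$. No estimate is within $r$ of two of them.

*The error probability.* Draw $j$ uniformly at random. Let $Q$ count the sets $W_i$ with $i\ne j$ that receive no sample. The endpoints determine the initial states. Given the data, $j$ is uniform on the $Q+1$ indices whose sets receive no sample, because these indices have equal likelihood. Every estimator therefore fails with probability at least $\mathbb E[Q/(Q+1)]$.

Put $p=\rho|W|/(\omega_nR^n)$ and $\bar q=\mathbb EQ=(M-1)(1-p)^N$. Then
$$\mathbb E\,Q(Q-1)=(M-1)(M-2)(1-2p)^N\le\bar q^{\,2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\frac Q{Q+1}\ge\frac{\bar q^{\,2}}{\mathbb E\,Q(Q+1)}\ge\frac{\bar q}{\bar q+2}.$$

Since $p\le(a/R)^n\le1/4$, we have $-\log(1-p)\le\frac43p\le2\rho w/R^n$. If $N\le R^nL_-/(2\rho w)$, then (13) gives
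$$\bar q\ge(M-1)e^{-L_-}\ge4\delta.$$
The failure probability is then at least $4\delta/(4\delta+2)>\delta$. It therefore exceeds $\delta$ on at least one instance. ∎

### G. Proofs of the Corollaries

*Proof of Corollary 1.* The upper bound is (1). For the lower bound, $a_\kappa^n=2\kappa<1$ and $w_n\le2\kappa$, so Theorem 5 gives
$$N^\ast\ge\frac{(R/\lambda)^n}{4\rho\kappa}\Bigl[n\log\frac R{16\lambda}+\log\frac1{2\kappa\delta}\Bigr].$$
Since $R\ge32\lambda$, we have $\log(R/(16\lambda))\ge\frac16\log(2R/\lambda)$. Since $\kappa\delta<1/4$, we have $\log(1/(2\kappa\delta))\ge\frac12\log(1/(\kappa\delta))$. The bracket is thus at least one sixth of the logarithm in (1). ∎

For the remaining proofs, note that $R\ge16a_\kappa\lambda$ and $\kappa\le v_n\le a_\kappa^n$. Hence $\log2\le L_-\le L_+$, and the logarithm in (1) also lies between $\log2$ and $L_+$. The threshold in Theorem 4 is at least one, so rounding it up costs at most a factor of two.

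*Proof of Corollary 2.* Insert Theorem 1 into Theorems 4 and 5, using $s-1/n\ge s/2$. ∎

*Proof of Corollary 3.* The left inequality in (4) follows from Theorem 5 and Lemma 1. The right inequality follows from Theorems 3 and 4. By (2), replacing $s$ by $s-1/n$ changes the base by a factor $1+o(1)$.

Item 1 follows from (2) and $(1-5/32)^{-1/2}<1.09$.

For item 2, both values of $\psi$ in (4) equal $a_\kappa$ when $s^2\ge2a_\kappa^2+5/2$. If $\limsup\kappa^{1/n}\le0.98$, then the definition of $a_\kappa$ and (3) give $2a_\kappa^2+5/2<16$ for large $n$, so this condition holds for every $s>4$. If $\kappa^{1/n}\to1$, use the last statement of Theorem 3.

For item 3, pass to a subsequence with $\kappa^{1/n}\to b>2^{-1/2}$. By (1) and (4),
$$(N_{\rm sat}/N^\ast)^{1/n}\ge(1-o(1))\,\psi_{a_\kappa}(3)/b.$$
If $b=1$, the right side tends to $3$. If $b<1$, then $a_\kappa\to a=\frac12(1-b^2)^{-1/2}$ and $\sqrt2a>1$. Since $\psi_a$ is strictly increasing on $(0,\sqrt2a]$, we get $\psi_a(3)>\psi_a(1)=b$. ∎
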